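# Confidence intervals accurate to every order for randomized experiments with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out regression adjustment estimates the average treatment effect without bias, but little is known about the coverage error of its confidence intervals when covariates are numerous. This paper shows that the number of covariates need not affect the order of that error. We study $n$ iid units with a known assignment probability, using least squares with up to a small multiple of $n$ well-conditioned covariates or ridge regression with any multiple. The regression may be misspecified. The outcomes and the standardized linear combinations of covariates have bounded moments of all orders, and the treated outcome has a density component. With a standard error built from jackknife pseudo-values, the usual two-sided interval has coverage error $O(n^{-1})$. For every $M$, critical values computed from iterated pseudo-values give one-sided and two-sided errors $O(n^{-M/2})$, without sample splitting or simulation. Up to a factor $n^{o(1)}$, these rates survive exponential weighting over polynomially many covariate sets. Selecting a single set can instead invalidate the interval at first order.

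## 1. Introduction

Adjusting for baseline covariates improves the precision of a randomized experiment even when the working regression is wrong (Lin, 2013). With many covariates, however, the adjusted estimator is biased (Lei and Ding, 2021). Predicting each outcome from the other units removes the bias (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018).

Matsushita and Otsu (2025) proposed a Mallows type criterion and a higher-order accurate standard error for this leave-one-out estimator. Their accuracy result concerns the mean of the leading term of the variance estimator. It requires at least $k^3\log k/n\to0$, where $k$ is the number of covariates, and gives no rate for the coverage error. For $k$ proportional to $n$, Lu, Yang and Wang (2025) obtained first-order valid inference for a related estimator. Fava (2026) obtained normal approximations for general cross-fitted statistics at the rate $n^{-1/2}$ in Wasserstein distance.

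This leaves open whether inference with many covariates can be as accurate as inference on a sample mean. For a sample mean, the two-sided error is $O(n^{-1})$, and corrections of every order exist (Hall, 1983; Withers, 1983). The Edgeworth theory of symmetric statistics, including its jackknife version, requires a dominant linear term (Bentkus, Götze and van Zwet, 1997; Putter and van Zwet, 1998). When $k$ is proportional to $n$, the nonlinear terms generally carry a fixed share of the variance. In that regime the usual bootstrap and jackknife fail at first order even for a regression coefficient (El Karoui and Purdom, 2018).

This paper gives a positive answer in two steps. First, we derive corrections of every order for any leave-one-out adjustment whose iterated jackknife pseudo-values are bounded, under moment and smoothness conditions. Asymptotic linearity is not needed. Second, we prove this boundedness for misspecified least squares and ridge regression with $k$ proportional to $n$, under moment equivalence for the covariates. The results extend to data-driven averages of such regressions. The assumptions on moments and smoothness are stronger than those of Matsushita and Otsu (2025), so the two settings are not nested.

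The proofs borrow several ideas: expansions by Stein's method (Barbour, 1986), Stein identities for functions of independent variables (Chatterjee, 2008), a differential equation for the characteristic function (Tikhomirov, 1980), integration by parts on a density component (Bally and Caramellino, 2016), and graphical expansions of resolvents (Erdős, Knowles and Yau, 2013).

Section 2 defines the estimator and standard error. Section 3 gives the general results. Section 4 treats many covariates and their selection. All proofs are in the Appendix.

## 2. Setup and estimator

Unit $i\in[n]=\{1,\dots,n\}$ has potential outcomes $Y_i(0),Y_i(1)$, covariates $X_i$, and a treatment indicator $T_i$ with known, fixed $\pi=\mathbb P(T_i=1)\in(0,1)$. We observe $O_i=(Y_i,T_i,X_i)$, where $Y_i=Y_i(T_i)$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. The distribution may change with $n$.

A *learner* assigns to each $A\subset[n]$ two fitted functions $f_0^A,f_1^A$, computed symmetrically from $(O_j)_{j\in A}$. For $i\in A$, define the score

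$$
\phi_i(A)=\frac{T_iY_i}{\pi}-\frac{(1-T_i)Y_i}{1-\pi}-(T_i-\pi)\left\{\frac{f_1^{A\setminus i}(X_i)}{\pi}+\frac{f_0^{A\setminus i}(X_i)}{1-\pi}\right\},\tag{1}
$$

and set $\phi_i(A)=0$ for $i\notin A$. Random assignment gives

$$
\mathbb E[\phi_i(A)\mid O_j,\ j\ne i]=\tau\qquad(i\in A).\tag{2}
$$

More generally, an *array* is a family $v=(v_i(A))$ in which $v_i(A)$ depends only on the units in $A$, vanishes for $i\notin A$, and respects relabeling of units. Arrays are multiplied entrywise. Define

$$
m(v)(A)=\frac1n\sum_jv_j(A),\qquad \Delta_iF(A)=F(A)-F(A\setminus i),\qquad (Jv)_i=\sum_j\Delta_iv_j .
$$

Thus $Jv$ is the array of jackknife pseudo-values of the average of $v$, and $\Delta_im(v)=(Jv)_i/n$. When a statistic is written without $A$, we mean $A=[n]$.

The point estimator, variance estimator and t-ratio are

$$
\hat\tau=m(\phi),\qquad \hat\sigma^2=m(\phi\cdot J\phi)-m(\phi)\,m(J\phi),\qquad \hat t=\frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma}.\tag{3}
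$$

If $\hat\sigma^2\le0$, set $\hat\sigma=1$. Write $\sigma_n^2=n\,\mathbb V(\hat\tau)$ for the exact variance.

The estimator $\hat\sigma^2$ is the sample covariance between the scores and their pseudo-values. The sample variance of the scores would ignore their correlations. The sample variance of the pseudo-values would overcount the nonlinear terms (Efron and Stein, 1981). Computing $\hat\sigma^2$ requires leave-two-out fits, which Wu and Gagnon-Bartsch (2018) also used to estimate covariances between scores.

## 3. Edgeworth expansion and accurate inference

Write $\|\cdot\|_q$ for the $L^q$ norm. All constants below are independent of $n$.

**Assumption 1.** The vectors $(Y_i(0),Y_i(1),T_i,X_i)$ are iid, $T$ is independent of $(Y(0),Y(1),X)$, and $\|Y(t)\|_q\le C_q$ for $t=0,1$ and all $q$. There are $c_0,r_0>0$ and a measurable function $y_0$ such that the law of $Y(1)$ given $X$ dominates $c_0$ times Lebesgue measure on $[y_0(X)-r_0,\,y_0(X)+r_0]$.

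The last condition permits atoms, such as a mass at zero. It also yields a useful representation. Let $\omega$ be the density proportional to $\exp\{-1/(r_0^2-y^2)\}$ on $(-r_0,r_0)$, and fix $\rho\in(0,1)$ with $\rho\sup\omega\le c_0$. On an enlarged probability space,

$$
Y_i=Y_i^\circ+\iota_i\eta_i,\qquad \iota_i\in\{0,T_i\},\qquad \mathbb E[\iota_i]=\pi\rho,
$$

where the units remain iid and $\eta_i\sim\omega$ is independent of $(Y_i^\circ,\iota_i,T_i,X_i)$.

Let $\mathcal D=\sum_j\iota_j\,\partial/\partial Y_j$. Let $\mathcal V$ be the set of expressions obtained from $\phi$ by finitely many products and applications of $J$.

**Assumption 2.** The fits are infinitely differentiable in the outcomes, and $\|\mathcal D^rv_1\|_q\le C_{v,r,q}$ for all $v\in\mathcal V$, $r\ge0$ and $q\ge1$.

Assumption 2 says that deleting one unit changes the total of each array in $\mathcal V$ by a bounded amount. It does not require the fits to converge. Section 4 derives it from primitive conditions.

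Put $e_i=\phi_i-\hat\tau$ and $d_i=(J\phi)_i-\hat\tau$, and define

$$
H=J(\phi\cdot J\phi)-m(J\phi)J\phi-\hat\tau JJ\phi,\qquad
\hat\kappa=\frac{m(eH)}{\hat\sigma^3},\qquad
\hat\gamma=\frac{m(ed^2)}{\hat\sigma^3}-\frac{2m(d)}{\hat\sigma}.
$$

Let $\Phi$ be the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) $\mathbb E[\hat\sigma^2]=\sigma_n^2+O(n^{-1})$.*

*(ii) There are bounded constants $\kappa_n,\gamma_n$, within $O_p(n^{-1/2})$ of $\hat\kappa,\hat\gamma$, such that uniformly in $x$,*

$$
\mathbb P(\hat t\le x)=\Phi(x)+\frac{(\kappa_n+\gamma_n)x^2+2\kappa_n-\gamma_n}{6\sqrt n}\,\Phi'(x)+O(n^{-1}).
$$

*(iii) $\mathbb P\{\tau\in[\hat\tau\pm z_{\alpha/2}\hat\sigma/\sqrt n]\}=1-\alpha+O(n^{-1})$.*

Without adjustment, $\hat\kappa$ and $\hat\gamma$ both equal the sample skewness, and (ii) is the classical expansion of Student's statistic. Already in that case, the order in (iii) cannot generally be improved (Hall, 1992).

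For higher orders, let $\mathcal F$ be the algebra of polynomials in $\hat\sigma$, $1/\hat\sigma$ and the averages $m(v)$, $v\in\mathcal V$. Every member of $\mathcal F$ is a statistic.

**Theorem 2.** *There are polynomials $Q_1,Q_2,\ldots\in\mathcal F[x]$, given by the same formulas for every $n$, distribution and learner, with*

$$
Q_1(x)=\{(\hat\kappa+\hat\gamma)x^2+2\hat\kappa-\hat\gamma\}/6,
$$

*such that the following holds under Assumptions 1 and 2 for each $M\ge1$. Put $\Psi_M(x)=x+\sum_{r=1}^{M-1}n^{-r/2}Q_r(x)$.*

*(i) $\sup_x|\mathbb P\{\Psi_M(\hat t)\le x\}-\Phi(x)|=O(n^{-M/2})$.*

*(ii) Let $\hat c_M$ be the inverse of $\Psi_M$ as a power series in $n^{-1/2}$, truncated after the term $n^{-(M-1)/2}$. Then $\mathbb P\{\hat t\le\hat c_M(z)\}=\Phi(z)+O(n^{-M/2})$ for each fixed $z$, and the interval*

$$
\left[\hat\tau-\frac{\hat\sigma}{\sqrt n}\hat c_M(z_{\alpha/2}),\ \ \hat\tau-\frac{\hat\sigma}{\sqrt n}\hat c_M(-z_{\alpha/2})\right]
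$$

*has coverage $1-\alpha+O(n^{-M/2})$. Its length is $2z_{\alpha/2}\hat\sigma n^{-1/2}\{1+O_p(n^{-1})\}$.*

The proof gives a recursion for the $Q_r$. For fixed $M$, only fits that omit boundedly many units are needed. The corrections change the length by a relative amount $O_p(1/n)$, so they preserve the gains of order $k/n$ that motivate covariate selection. All bounds are uniform over distributions and learners that satisfy the assumptions with the same constants.

Some smoothness is necessary, since the Wald interval for a binomial proportion has errors of order $n^{-1/2}$. For discrete outcomes, a very small perturbation can replace it.

**Corollary 1.** *Replace the density condition in Assumption 1 by $\mathbb E[\mathbb V(Y(1)\mid X)]\ge c>0$, and impose only the bounds with $r=0$ in Assumption 2. Let $\zeta$ be an independent standard normal variable and $\nu=n^{-1/2+\delta}$, with $0<\delta<1/2$. Then Theorem 2(i) holds for $\{\Psi_M(\hat t)+\nu\zeta\}/\sqrt{1+\nu^2}$ in place of $\Psi_M(\hat t)$.*

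## 4. Many covariates and covariate selection

Let $Z=Z(X)\in\mathbb R^k$ be the regressors, $\Sigma=\mathbb E[ZZ']$, and $\Lambda$ a nonrandom positive semidefinite matrix. For $t=0,1$, define

$$
G_t(A)=\frac1n\sum_{j\in A,\,T_j=t}Z_jZ_j'+\Lambda,\qquad
\hat\beta_t(A)=G_t(A)^{-1}\frac1n\sum_{j\in A,\,T_j=t}Z_jY_j,
$$

and $f_t^A=Z'\hat\beta_t(A)$. Set $\hat\beta_t(A)=0$ if $\lambda_{\min}(G_t(A))\le1/n$. Apart from this safeguard, $\Lambda=0$ gives the cross-fitted estimator of Matsushita and Otsu (2025).

**Assumption 3.**

(a) $\|\Sigma\|\le C$, $\operatorname{tr}\Sigma\le Cn$, and $\|u'Z\|_q\le C_q(u'\Sigma u)^{1/2}$ for all $u$ and $q$.

(b) $\|\min\{n,1/\lambda_{\min}(G_t(A))\}\|_q\le C_q$ for $t=0,1$, all $q$, and $|A|\ge n-\sqrt n$.

Part (a) allows sub-Gaussian vectors with dependent coordinates. It excludes indicators of rare categories and localized bases such as splines. Given (a), part (b) holds in each of the following cases.

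- **Ridge regression.** Here $\Lambda\succeq cI$, and there is no further restriction on $k$.
- **Least squares.** Here $\Lambda=0$, $\Sigma\succeq cI$, and $k\le c_1n$ for a constant $c_1>0$ depending only on $\pi$ and $C_4$.

The second case follows from Oliveira (2016). For $N$ iid vectors $\xi_j\in\mathbb R^k$ with second moment matrix $S$ and $\mathbb E(u'\xi)^4\le h^2(u'Su)^2$, his theorem gives

$$
N^{-1}\sum_j\xi_j\xi_j'\succeq\left[1-9h\sqrt{\{k+2\log(2/\delta)\}/N}\right]S
$$

with probability at least $1-\delta$. Take $\xi=1\{T=t\}Z$ and $\delta=e^{-c_1n}$.

**Theorem 3.** *Under Assumptions 1 and 3, this learner satisfies Assumption 2. Hence Theorems 1 and 2 hold with constants that do not depend on $k$. The bounds with $r=0$ do not require the density condition.*

Nothing is assumed about the form of the conditional means or variances of the outcomes.

Now consider candidates $p=1,\dots,\bar p$, each with its own regressors and penalty. Denote their fits, scores, exact variances and variance estimators by $f_{t,p}^A$, $\phi^p$, $\sigma_{n,p}^2$ and $\hat\sigma_p^2(A)$. The last is (3) evaluated on $A$. By Theorem 1(i), $\hat\sigma_p^2$ is a nearly unbiased estimator of $n$ times the exact mean squared error, so it can serve as a Mallows type criterion. Following the exponential weighting of Leung and Barron (2006), define

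$$
w_p(A)=\frac{\exp\{-\theta\hat\sigma_p^2(A)\}}{\sum_{p'}\exp\{-\theta\hat\sigma_{p'}^2(A)\}},\qquad f_t^A=\sum_pw_p(A)f_{t,p}^A.\tag{4}
$$

**Theorem 4.** *Suppose Assumption 1 holds, all candidates satisfy Assumption 3 with common constants, $\bar p\le n^C$, and $1\le\theta\le n^{o(1)}$. Then the learner (4) has the following properties.*

*(i) Theorems 1 and 2 hold with every bound multiplied by $n^{o(1)}$.*

*(ii) $\sigma_n^2\le\min_p\sigma_{n,p}^2+(\log\bar p)/\theta+n^{-1/2+o(1)}$.*

With $\theta=(\log n)^2$, the variance exceeds that of the best candidate by at most $o(1)$, and the coverage error can be made smaller than any given power of $1/n$. The variance guarantee is additive. It is informative when the candidates' variances differ by constants, as is typical for $k$ proportional to $n$.

Minimizing a criterion outright can fail, for the reason explained by Leeb and Pötscher (2005).

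**Proposition 1.** *There is a sequence of distributions with bounded data and two one-covariate least squares candidates, satisfying Assumptions 1 and 3, with the following property. Select the candidate that minimizes the treated residual mean square plus any $O_p(1/n)$ penalty. Use any standard error that is consistent for each fixed candidate. Then the usual two-sided interval has limiting coverage below $1-\alpha$. For another such sequence the limit exceeds $1-\alpha$.*

In this example the criterion of Matsushita and Otsu (2025, eq. (8)) has the stated form. Their uniform post-selection result (their Corollary 1) therefore needs a further restriction.

## Appendix A. Mathematical appendix

**Notation.** Let $\varepsilon=n^{-1/2}$, with $n$ large. For a random variable, $\xi=O(a)$ means $\|\xi\|_q\le C_qa$ for all $q$. An event is *negligible* if its probability is $O(n^{-N})$ for every $N$. Put $s=\sqrt n(\hat\tau-\tau)$ and

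$$
\partial^*h(x)=xh(x)-h'(x),\qquad \|h\|_{K,L}=\max_{l\le K}\sup_x\frac{|h^{(l)}(x)|}{(1+|x|)^L}.
$$

Lemmas 1–3 are stated under Assumptions 1 and 2. Lemmas 1 and 2 also hold under the conditions of Corollary 1.

**Lemma 1.** *(i) If an array satisfies $v_1=O(1)$ and $(Jv)_1=O(1)$, then $m(v)-\mathbb E[m(v)]=O(\varepsilon)$. In particular, $s=O(1)$.*

*(ii) $\mathbb E[\hat\sigma^2]=\sigma_n^2+O(\varepsilon^2)$, $\hat\sigma^2-\sigma_n^2=O(\varepsilon)$, and $\sigma_n^2\ge c$ for some $c>0$.*

**Proof.** (i) Reveal the units one at a time. Since $m(v)([n]\setminus i)$ does not depend on unit $i$, the $i$th martingale increment of $m(v)$ equals that of $(Jv)_i/n$. It is therefore $O(1/n)$. The inequalities of Burkholder and Minkowski give the claim.

(ii) By (2), $\phi_i-\tau$ is orthogonal to $\sum_j\phi_j([n]\setminus i)$. Hence

$$
\mathbb E[m((\phi-\tau)J\phi)]=\frac1n\sum_i\mathbb E\Big[(\phi_i-\tau)\sum_j\phi_j\Big]=\sigma_n^2 .
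$$

Thus $\mathbb E[\hat\sigma^2]=\sigma_n^2-\operatorname{Cov}(\hat\tau,m(J\phi))$, and (i) gives the first two claims.

Let $\xi_j=T_j\{Y_j-\mathbb E[Y_j(1)\mid X_j]\}$ and $V=\mathbb E[\mathbb V(Y(1)\mid X)]$. By (1) and (2), $\operatorname{Cov}(\phi_i,\xi_j)=V1\{i=j\}$. Since $\mathbb V(\xi_j)=\pi V$, the Cauchy–Schwarz inequality gives $\sigma_n^2\ge V/\pi$. Under Assumption 1, $V\ge\rho\,\mathbb V(\eta_1)$. ∎

The event $\hat\sigma^2\le c/2$ is therefore negligible. Fix a smooth function $\chi\ge c/4$, with bounded derivatives, that is the identity on $[c/2,\infty)$. From now on, replace $\hat\sigma$ by $\chi(\hat\sigma^2)^{1/2}$ in $\hat t$ and in $\mathcal F$. This changes these statistics only on a negligible event, and it makes each of them $O(1)$. Identities that fail only on that event contribute $O(n^{-N})$ to the expectations below.

Say that a linear functional $\mathcal L$ has *order $r$ with leading polynomial $P_r$* if there are $P_r,P_{r+1},\ldots\in\mathcal F[x]$ with the following property. For every $N$ there is $K$ such that, for all $L$,

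$$
\mathcal L(h)=\sum_{j=r}^{N-1}\varepsilon^j\,\mathbb E[P_j(\hat t)h(\hat t)]+O(\varepsilon^N\|h\|_{K,L}).
$$

If $P_r=0$, then $\mathcal L$ has order $r+1$.

**Lemma 2.** *(i) For each $F\in\mathcal F$ there are $P_{r,l}\in\mathcal F[x]$ such that, for all $N,L$,*

$$
\mathbb E[F\,\partial^*h(\hat t)]=\sum_{r=1}^{N-1}\varepsilon^r\sum_{l=0}^{r+1}\mathbb E[P_{r,l}(\hat t)h^{(l)}(\hat t)]+O(\varepsilon^N\|h\|_{N+1,L}).\tag{5}
$$

*(ii) For $P\in\mathcal F[x]$, the functional $\mathbb E[P(\hat t)h^{(l)}(\hat t)]$ has order 0 with leading polynomial $(\partial^*)^lP$.*

*(iii) The functional $\mathbb E[\partial^*h(\hat t)]$ has order 1 with leading polynomial $P_1(x)=-\{\hat\kappa x^2+\hat\gamma(x^2-1)\}/2$.*

*The formulas for all these polynomials do not depend on $n$, the distribution or the learner.*

**Proof.** (i) Let a superscript $(i)$ denote evaluation without unit $i$, with $s^{(i)}=\varepsilon\sum_{j\ne i}\{\phi_j([n]\setminus i)-\tau\}$ and $\hat t^{(i)}=s^{(i)}/\hat\sigma^{(i)}$. Since $\tau=\hat\tau-\varepsilon s$,

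$$
m(v)^{(i)}=m(v)-\varepsilon^2(Jv)_i,\qquad s^{(i)}=(1-\varepsilon^2)s-\varepsilon d_i,\qquad \phi_i-\tau=e_i+\varepsilon\hat\sigma\hat t .
$$

Let $\mathcal R_i$ be the algebra generated by $\mathcal F$, $\hat t$ and the entries $v_i$, $v\in\mathcal V$. Taylor's theorem expands $F^{(i)}$, $1/\hat\sigma^{(i)}$ and $\hat t^{(i)}$ to any order in $\varepsilon$, with coefficients in $\mathcal R_i$. The first two have no term of order $\varepsilon$. So $U=Fh(\hat t)/\hat\sigma$ satisfies

$$
U^{(i)}=U-\varepsilon\frac{Fd_i}{\hat\sigma^2}h'(\hat t)+\sum_{r=2}^N\varepsilon^r\sum_{l\le r}R_{r,l,i}\,h^{(l)}(\hat t)+O(\varepsilon^{N+1}\|h\|_{N+1,L}),
$$

with $R_{r,l,i}\in\mathcal R_i$. The remainder is bounded by Hölder's inequality, because all the variables involved are $O(1)$.

Since $U^{(i)}$ does not depend on unit $i$, (2) gives

$$
0=\varepsilon^{-1}\,\mathbb E\Big[\frac1n\sum_i(e_i+\varepsilon\hat\sigma\hat t)\,U^{(i)}\Big].\tag{6}
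$$

Substitute the expansion. The term of order $\varepsilon^{-1}$ vanishes because $m(e)=0$. The term of order one is $F\partial^*h(\hat t)$ because $m(ed)=\hat\sigma^2$. Averaging over $i$ turns every other coefficient into a member of $\mathcal F[\hat t]$. This proves (5).

(ii) We have $\partial^*(Pg)=(\partial^*P)g-Pg'$. For each monomial $Fx^a$ of $P$, apply (5) to the function $x^ah^{(l-1)}$. This replaces $\mathbb E[Ph^{(l)}]$ by $\mathbb E[(\partial^*P)h^{(l-1)}]$ plus terms of the same form that carry a positive power of $\varepsilon$. After $l$ steps, the leading term is $\mathbb E[\{(\partial^*)^lP\}h]$. The remaining terms need to be expanded to at least one order fewer, so induction on $N$ completes the expansion.

(iii) Take $F=1$. Since $(\hat\sigma^2)^{(i)}=\hat\sigma^2-\varepsilon^2H_i+O(\varepsilon^4)$,

$$
\hat t^{(i)}=\hat t-\varepsilon\frac{d_i}{\hat\sigma}+\varepsilon^2\hat t\Big(\frac{H_i}{2\hat\sigma^2}-1\Big)+O(\varepsilon^3).
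$$

The coefficient of $\varepsilon$ in (6) is then the expectation of

$$
\frac{\hat\kappa}{2}(h+\hat th')+\frac{m(ed^2)}{2\hat\sigma^3}h''-\frac{m(d)}{\hat\sigma}\hat th' .
$$

By (ii), both $\hat th'$ and $h''$ contribute the leading polynomial $x^2-1$. Moving these terms to the other side of (6) gives $P_1$. ∎

**Lemma 3.** *Let $\Psi(x)=x+\sum_{r\ge1}\varepsilon^rR_r(x)$ be a finite sum with $R_r\in\mathcal F[x]$. Let $G=\Phi+\varepsilon R\Phi'$, where $R$ is a nonrandom polynomial with bounded degree and coefficients. Suppose that, for some $\delta_0>0$,*

$$
\mathbb E[(\partial^*h)(\Psi(\hat t))]-\int\partial^*h\,dG=O(\varepsilon^M)\tag{7}
$$

*uniformly over $h(x)=e^{\mathrm iux}$ with $|u|\le n^{\delta_0}$. Then $\sup_x|\mathbb P\{\Psi(\hat t)\le x\}-G(x)|=O(\varepsilon^M)$.*

**Proof.** Put $W=\Psi(\hat t)$, $\psi(u)=\mathbb E[e^{\mathrm iuW}]$ and $\psi_G(u)=\int e^{\mathrm iux}dG$. Esseen's inequality (Feller, 1971, XVI.3) bounds the supremum by

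$$
C\int_{|u|\le\varepsilon^{-M}}\frac{|\psi(u)-\psi_G(u)|}{|u|}\,du+C\varepsilon^M .\tag{8}
$$

*Low frequencies.* With $g=\psi-\psi_G$, the left side of (7) equals $-\mathrm i\{g'(u)+ug(u)\}$. Since $g(0)=0$, for $|u|\le n^{\delta_0}$ we get

$$
|g(u)|\le C\varepsilon^M\int_0^{|u|}e^{(y^2-u^2)/2}dy\le C\varepsilon^M\min(|u|,|u|^{-1}).
$$

This range contributes $O(\varepsilon^M)$ to (8).

*High frequencies.* Since $\psi_G$ has Gaussian decay, it suffices to prove that, for all $N$ and $|u|\ge1$,

$$
|\psi(u)|\le C_N(|u|^{-N}+n^{-N}).\tag{9}
$$

Let $D=\varepsilon\sum_j\partial/\partial\eta_j$, which equals $\varepsilon\mathcal D$ on functions of the data. Call $U$ *regular* if $D^rU=O(1)$ for all $r\ge0$. Regularity is preserved by smooth functions with polynomially bounded derivatives. By Assumption 2, each $F\in\mathcal F$ is regular and satisfies $DF=O(\varepsilon)$. The variable $s$ is also regular, with $Ds=m(\mathcal D\phi)$.

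By (1), $\mathbb E[\mathcal D\phi_i]=\mathbb E[\iota_i]/\pi=\rho$. Because $\mathcal D$ commutes with $J$, Lemma 1(i) gives $Ds=\rho+O(\varepsilon)$. Hence $W$ is regular and $\hat\sigma DW=\rho+O(\varepsilon)$.

Choose a smooth function $\chi_1$, bounded with all its derivatives, that equals $1/x$ for $x\ge\rho/2$. Then $\Gamma=\hat\sigma\chi_1(\hat\sigma DW)$ is regular, and $\Gamma DW=1$ outside a negligible event. The variable $S=\varepsilon\sum_j(\log\omega)'(\eta_j)$ is regular too, because its summands have mean zero and all derivatives of $\log\omega$ have all moments under $\omega$. Integration by parts in $\eta$ gives

$$
\mathbb E[Ue^{\mathrm iuW}]=-\frac1{\mathrm iu}\,\mathbb E\big[\{D(U\Gamma)+U\Gamma S\}e^{\mathrm iuW}\big]+O(n^{-N}).
$$

The new weight is regular. Start from $U=1$ and iterate $N$ times to obtain (9). There are no boundary terms: each weight grows at most like a power of the inverse distance to $\eta_j=\pm r_0$, where $\omega$ vanishes to infinite order. ∎

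The last lemma removes the dependence on the dimension.

**Lemma 4.** *Suppose Assumption 3(a) holds. Consider a fixed connected multigraph without loops, with $\ell$ vertices and $E$ edges. Attach independent observations $O_a$ and functions $w_a$ to its vertices. Attach to each edge a nonrandom positive semidefinite matrix $R$ with $\|R\|\le b$, possibly different for each edge. Then, for some $q$ and $C$ independent of $n$ and $k$,*

$$
\left|\mathbb E\Big[\prod_{\text{edges }(a,a')}\frac{Z_a'RZ_{a'}}n\ \prod_aw_a(O_a)\Big]\right|\le Cb^En^{1-\ell}\prod_a\|w_a\|_q .
$$

**Proof.** Choose a spanning tree. For an edge outside it, take a spectral decomposition $R=\sum_l\lambda_lu_lu_l'$ and write

$$
\frac{Z_a'RZ_{a'}}n=\sum_lc_l\,\zeta_l(Z_a)\zeta_l(Z_{a'}),\qquad \zeta_l(Z)=\frac{u_l'Z}{(u_l'\Sigma u_l)^{1/2}},\qquad c_l=\frac{\lambda_lu_l'\Sigma u_l}n .
$$

Terms with $u_l'\Sigma u_l=0$ vanish and are omitted. We have $\|\zeta_l\|_q\le C_q$ and $\sum_lc_l\le b\operatorname{tr}\Sigma/n\le Cb$. Absorbing the $\zeta_l$ into the vertex functions by Hölder's inequality removes the edge at a cost $Cb$.

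It remains to treat a tree. Integrating out a leaf $a'$ attached to $a$ produces $n^{-1}Z_a'R\,\mathbb E[Zw_{a'}]$. Since $|\mathbb E[Zw_{a'}]|\le\|\Sigma\|^{1/2}\|w_{a'}\|_2$, this function of $O_a$ has $L^q$ norm at most $C_qb\|w_{a'}\|_2/n$. Absorb it into $w_a$ and repeat, $\ell-1$ times in all. ∎

### A.1. Proof of Theorem 1

Part (i) is in Lemma 1. Define $\kappa_n,\gamma_n$ by replacing each average $m(v)$, $v\in\mathcal V$, in $\hat\kappa,\hat\gamma$ by its expectation. Lemma 1 shows that this changes them by $O(\varepsilon)$. Let $\bar P,\bar Q$ be $P_1,Q_1$ with these constants as coefficients. A direct calculation gives

$$
(\partial^*\bar Q)'=\bar Q+x\bar Q'-\bar Q''=-\bar P.\tag{10}
$$

Let $h(x)=e^{\mathrm iux}$, with $|u|\le n^{\delta_0}$ and $\delta_0$ small, and put $f=\bar Ph$. Lemma 2(iii), expanded with $N=3$, gives

$$
\mathbb E[\partial^*h(\hat t)]=\varepsilon\,\mathbb E[f(\hat t)]+O(\varepsilon^2).
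$$

Let $\bar f=\int f\,d\Phi$ and $g(x)=e^{x^2/2}\int_x^\infty\{f(y)-\bar f\}e^{-y^2/2}dy$, so that $\partial^*g=f-\bar f$. The integral over the whole line is zero, so $|g(x)|\le C(1+|x|)$ uniformly in $u$. Differentiating $g'=xg-f+\bar f$ gives $\|g\|_{K,K+2}\le C_K(1+|u|)^K$. Lemma 2(iii), applied to $g$ with $N=2$, now yields $\mathbb E[f(\hat t)]=\bar f+O(\varepsilon)$.

Take $G=\Phi+\varepsilon\bar Q\Phi'$, so that $dG=(1-\varepsilon\partial^*\bar Q)\,d\Phi$. Gaussian integration by parts and (10) give $\int\partial^*h\,dG=\varepsilon\bar f$. Thus (7) holds with $\Psi(x)=x$ and $M=2$, and Lemma 3 proves (ii). Part (iii) follows because $\bar Q\Phi'$ is even. ∎

### A.2. Proof of Theorem 2

Write $\mathcal L_\Psi(h)=\mathbb E[(\partial^*h)(\Psi(\hat t))]$. We choose the $Q_r$ inductively so that $\mathcal L_{\Psi_M}$ has order $M$. Lemma 2(iii) is the case $M=1$.

Suppose $\mathcal L_{\Psi_M}$ has order $M$ with leading polynomial $P$, and let $Q\in\mathcal F[x]$. Taylor expansion about $\hat t$ shows that $\mathcal L_{\Psi_M+\varepsilon^MQ}-\mathcal L_{\Psi_M}$ is, to any order, a sum of terms covered by Lemma 2(ii). Its first term is

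$$
\varepsilon^M\,\mathbb E[Q(\hat t)\{h(\hat t)+\hat th'(\hat t)-h''(\hat t)\}].
$$

Hence $\mathcal L_{\Psi_M+\varepsilon^MQ}$ has order $M$ with leading polynomial

$$
P+Q+\partial^*(xQ)-(\partial^*)^2Q=P+Q+xQ'-Q''.
$$

The map $Q\mapsto Q+xQ'-Q''$ sends $x^j$ to $(j+1)x^j-j(j-1)x^{j-2}$, so it is invertible on $\mathcal F[x]$. Define $Q_M$ by $Q_M+xQ_M'-Q_M''=-P$. This completes the induction. For $M=1$ it gives the stated $Q_1$, as in (10).

Now take $\Psi=\Psi_M+\varepsilon^MQ$ with any fixed $Q\in\mathcal F[x]$. For $h=e^{\mathrm iux}$, order $M$ implies

$$
|\mathcal L_\Psi(h)|\le C\varepsilon^M+C\varepsilon^{M+1}(1+|u|)^K .
$$

Lemma 3 with $G=\Phi$ gives

$$
\sup_x|\mathbb P\{\Psi(\hat t)\le x\}-\Phi(x)|=O(\varepsilon^M).\tag{11}
$$

Taking $Q=0$ proves (i).

For (ii), choose $Q$ so that $\Psi$ is the formal inverse of $\hat c_M$ through order $\varepsilon^M$. Then $\Psi(\hat c_M(z))=z+O(\varepsilon^{M+1})$. For small $\delta>0$, the following hold outside a negligible event:

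- $|\Psi(\hat c_M(z))-z|<\varepsilon^M$.
- $\Psi$ is strictly increasing on $[-n^\delta,n^\delta]$.
- This interval contains $\hat t$ and $\hat c_M(z)$.

So, up to a negligible error, both $\mathbb P\{\hat t\le\hat c_M(z)\}$ and $\mathbb P\{\hat t<\hat c_M(z)\}$ lie between the two values $\mathbb P\{\Psi(\hat t)\le z\pm\varepsilon^M\}$. Now (11) gives the coverage statements. Finally, the coefficient of $\varepsilon$ in $\hat c_M$ is even, so $\hat c_M(z)-\hat c_M(-z)=2z+O(\varepsilon^2)$. ∎

### A.3. Proof of Corollary 1

The construction in A.2 and the low-frequency bound in Lemma 3 remain valid. For $1\le|u|\le1/\varepsilon$, put $a_u=|u|^{-1}+\varepsilon|u|$. We claim that

$$
|\mathbb E[P(\hat t)e^{\mathrm iu\hat t}]|\le C_{P,N}\,a_u^N\qquad\text{for all }P\in\mathcal F[x]\text{ and }N\ge0.
$$

For each monomial $Fx^a$ of $P$, apply (5) to $x^ae^{\mathrm iux}$ and divide by $\mathrm iu$. This expresses the expectation as a bounded number of expectations of the same kind, with coefficients $O(a_u)$, plus a remainder $O((\varepsilon|u|)^N)$. Induction on $N$ proves the claim.

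Expanding $e^{\mathrm iu\{\Psi_M(\hat t)-\hat t\}}$ by Taylor's theorem now gives $|\psi(u)|\le C_Na_u^N$, where $\psi$ is the characteristic function of $\Psi_M(\hat t)$.

Apply Esseen's inequality to $\Psi_M(\hat t)+\nu\zeta$ and $N(0,1+\nu^2)$. Their characteristic functions differ by $\{\psi(u)-e^{-u^2/2}\}e^{-\nu^2u^2/2}$. The low-frequency bound handles $|u|\le n^{\delta_0}$. The bound just proved handles $n^{\delta_0}\le|u|\le n^{(1-\delta)/2}$. Beyond that range, $e^{-\nu^2u^2/2}\le e^{-n^\delta/2}$. ∎

### A.4. Proof of Theorem 3

We prove the bounds for $v_i(A)$ whenever $n-|A|$ is bounded. The normal equations give $\hat\beta_t'G_t\hat\beta_t\le n^{-1}\sum_jY_j^2$. By Assumption 3, $|\hat\beta_t(A)|=O(1)$ and $\phi_i(A)=O(1)$ for all such $A$.

*Step 1: reduction to finitely many units.* Since $v^q\in\mathcal V$ for even $q$, the case $r=0$ follows if $|\mathbb E[v_i(A)]|\le C_v$ for every $v\in\mathcal V$.

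Define *terms rooted at $i$* recursively. The score $\phi_i$ is such a term. So is a product of two terms rooted at $i$, and so is $\Delta_i$ applied to a term with any root. Writing out each $J$ expresses $v_i$ as a sum of terms of one shape, over boundedly many indices in $A$.

Let $V\ni i$ be the set of distinct indices in a term, and $\ell=|V|$. There are $O(n^{\ell-1})$ terms for each $\ell$. It therefore suffices to show that each has expectation $O(n^{1-\ell})$.

*Step 2: expansion of a score.* Put $B=A\setminus V$. The term is a polynomial in the scores $\phi_a(B\cup S)$, with $a\in V$ and $S\subset V$. The event that $\lambda_{\min}(G_t(B))\le1/n$ for some $t$ is negligible and depends only on $B$. Restrict to its complement. There $R_t=G_t(B)^{-1}$ has norm $O(1)$, and no fit on $B\cup S$ is set to zero.

Let $K^t_{ab}=Z_a'R_tZ_b/n$. For $a\ne b$, conditioning on $B$ and $Z_b$ and using $|Z_b|=O(\sqrt n)$ gives $K^t_{ab}=O(\varepsilon)$. For $a\in S$, let $I=\{b\in S\setminus a:T_b=t\}$. The Woodbury identity gives

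$$
Z_a'\hat\beta_t(B\cup S\setminus a)=Z_a'\hat\beta_t(B)+K^t_{aI}(\mathrm{Id}+K^t_{II})^{-1}\{Y_I-Z_I\hat\beta_t(B)\}.
$$

Split $\mathrm{Id}+K^t_{II}$ into its diagonal part $D_0$ and its off-diagonal part $D_1$. Both $D_0^{-1}$ and $(D_0+D_1)^{-1}$ have norm at most one, and

$$
(D_0+D_1)^{-1}=\sum_{j<2\ell}(-D_0^{-1}D_1)^jD_0^{-1}+(-D_0^{-1}D_1)^{2\ell}(D_0+D_1)^{-1}.
$$

The last term is $O(n^{-\ell})$. Writing out the matrix products as sums over walks starting at $a$, we obtain

$$
\phi_a(B\cup S)=\sum_{\mathcal G}1\{V(\mathcal G)\subset S\}\operatorname{val}(\mathcal G)+O(n^{-\ell})\qquad\text{for all }S\subset V.\tag{12}
$$

The sum has boundedly many terms. Each $\mathcal G$ is a connected loopless multigraph whose vertex set $V(\mathcal G)\subset V$ contains $a$. Its value is a product of one factor $K^t_{bb'}$ per edge and one $O(1)$ factor per vertex. The factor at $b$ depends only on $O_b$ and the units in $B$. For example, each interior visit to $b$ contributes $-1\{T_b=t\}/(1+K^t_{bb})$. Neither the graphs nor their values depend on $S$.

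*Step 3: products and differences.* The product of two expansions (12) with a common root has the same form. Indeed, the edges of the two graphs are pooled, and the graphs are joined at the root. Also,

$$
1\{V(\mathcal G)\subset S\}-1\{V(\mathcal G)\subset S\setminus j\}=1\{j\in V(\mathcal G)\}\,1\{V(\mathcal G)\subset S\}.
$$

So $\Delta_j$ retains exactly the graphs that contain $j$. By induction, every term has an expansion (12) whose graphs are connected and contain all the indices of that term.

For the term in Step 1, every graph thus has vertex set $V$. Apply Lemma 4 conditionally on the units in $B$, and then average using Hölder's inequality. The expectation is $O(n^{1-\ell})$, as required.

*Step 4: derivatives.* Replace every $Y_j$ by $Y_j+y\iota_j$. The scores are linear in the outcomes, so $v_i(A)$ becomes a polynomial in $y$ of bounded degree $d$. Its $r$th derivative at zero is $\mathcal D^rv_i(A)$, which is a fixed linear combination of its values at $y=0,\dots,d$. Steps 1–3 used only iid sampling, the moments of $Y$ and Assumption 3. They therefore show that each of these values is $O(1)$. ∎

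### A.5. Proof of Theorem 4

(i) Write $\xi=\tilde O(a)$ if $\|\mathcal D^r\xi\|_q\le n^{o(1)}a$ for all $r,q$. For arrays, require this on every $A$ with $n-|A|$ bounded. Each bound in Theorems 1 and 2 depends polynomially on finitely many constants of Assumption 2. It therefore suffices to show that $v=\tilde O(1)$ for every $v\in\mathcal V$.

Let $\mathcal U$ be the set of expressions generated by products and $J$ from $1\{i\in A\}$ and $\phi^1,\dots,\phi^{\bar p}$. Lemma 4 and A.4 apply to these expressions, with each edge also labeled by a candidate. Each shape of expression has polynomially many labelings, and

$$
\Big\|\max_{j\le N}|\xi_j|\Big\|_q\le N^{1/q'}\max_j\|\xi_j\|_{q'}\qquad(q'\ge q).
$$

So for $u\in\mathcal U$, the maximum of $|\mathcal D^ru_i(A)|$ over labelings has all moments $n^{o(1)}$.

Let $\mathcal W$ be the class of arrays of the form

$$
v_i=\sum_ag_a(m(\mathbf u))\,u_{a,i}.
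$$

Here the $u_a$ and the entries of the vector $\mathbf u$ belong to $\mathcal U$ and have boundedly many shapes. The functions $g_a$ are smooth and satisfy

$$
\sum_a|\nabla^rg_a(x)|_1\le n^{o(1)}(1+|x|_\infty)^{C_r}\qquad(r\ge0),\tag{13}
$$

where $|\cdot|_1$ sums the absolute values of all entries. The class $\mathcal W$ is closed under sums and products, and its members are $\tilde O(1)$.

For $v\in\mathcal W$, enlarge $\mathbf u$ to include the $u_a$. Then $m(v)=g(m(\mathbf u))$ for a single function $g$ satisfying (13), and

$$
(Jv)_i=n\big\{g(m(\mathbf u))-g\big(m(\mathbf u)-n^{-1}(J\mathbf u)_i\big)\big\}.
$$

Use Taylor's formula with integral remainder, and differentiate the remainder under the integral sign. For any $N$, this writes $Jv$ as a member of $\mathcal W$ plus $\tilde O(n^{-N})$.

The weights (4) satisfy (13). Indeed, the derivative of $w_p$ with respect to the exponent of candidate $p'$ is $w_p(1\{p=p'\}-w_{p'})$, and each exponent is $\theta$ times a quadratic in three averages. The score of (4) is $\phi_i(A)=\sum_pw_p(A\setminus i)\phi_i^p(A)$. The same Taylor argument writes it as a member of $\mathcal W$ plus $\tilde O(n^{-N})$.

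Multiplication by $\tilde O(1)$ arrays preserves such remainders, and $J$ enlarges them by at most a factor $2n$. By induction, every $v\in\mathcal V$ is a member of $\mathcal W$ plus $\tilde O(n^{-N})$, for any $N$. This proves (i).

(ii) Let $s_p=\sqrt n\{m(\phi^p)-\tau\}$, and let $\bar w_p$ be the probability weights proportional to $\exp(-\theta\sigma_{n,p}^2)$. Lemma 1 and the maximal inequality above give, in every $L^q$,

$$
\sum_p|w_p([n]\setminus i)-w_p([n])|\le n^{-1+o(1)},\qquad \sum_p|w_p([n])-\bar w_p|\le n^{-1/2+o(1)},\qquad \max_p|s_p|\le n^{o(1)}.
$$

Hence $\|s-\sum_p\bar w_ps_p\|_2\le n^{-1/2+o(1)}$. By convexity,

$$
\mathbb E\Big(\sum_p\bar w_ps_p\Big)^2\le\sum_p\bar w_p\sigma_{n,p}^2
=-\frac1\theta\log\sum_pe^{-\theta\sigma_{n,p}^2}-\frac1\theta\sum_p\bar w_p\log\bar w_p
\le\min_p\sigma_{n,p}^2+\frac{\log\bar p}\theta .
$$

This proves (ii). ∎

### A.6. Proof of Proposition 1

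Let $\pi=1/2$. Let $X_1,X_2,\xi,Y(0)$ be independent and bounded, with mean zero and variance one. Take $X_2$ and $\xi$ uniform, and $\mathbb E[X_1^3]=\mu_3\ne0$. Set

$$
Y(1)=X_1+(1-b/\sqrt n)X_2+\xi,
$$

and let candidate $p$ use $Z=(1,X_p)'$.

The limiting treated residuals are $V_1=X_2+\xi$ and $V_2=X_1+\xi$. In this fixed dimension, estimator $p$ is asymptotically linear with influence function $L_p=2TV_p+X_p-2(1-T)Y(0)$. The first criterion minus the second, multiplied by $\sqrt n$, equals $-2b+n^{-1/2}\sum_iW_i+o_p(1)$, where $W=2T(V_1^2-V_2^2)$. Direct calculation gives

$$
\mathbb V(L_1)=\mathbb V(L_2)=7,\qquad \operatorname{Cov}(L_1,W)=-\mu_3,\qquad \operatorname{Cov}(L_2,W)=-2\mu_3 .
$$

Let $(N_1,N_2,N_0)$ be the standardized Gaussian limit of the sums of $(L_1,L_2,W)$. Put $c=2b/\sqrt{\mathbb V(W)}$ and $z=z_{\alpha/2}$. The limiting coverage is

$$
1-\alpha+\mathbb P(|N_2|\le z,\ N_0>c)-\mathbb P(|N_1|\le z,\ N_0>c).
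$$

For a standard normal pair $(N,N_0)$ with correlation $r$ and density $\varphi_r$, the probability $\mathbb P(|N|\le z,\ N_0>c)$ is even in $r$. Its derivative in $r$ is $\varphi_r(-z,c)-\varphi_r(z,c)$, which has the sign of $-c$ for $0<r<1$. The correlation of $N_2$ with $N_0$ is twice that of $N_1$. The limiting coverage is therefore below $1-\alpha$ for $b>0$ and above it for $b<0$. ∎
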